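# Why Do a Few Bias Queries Reveal Every Protected Attribute? A Short Proof With Integer Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamman, Chen, and Dutta showed that $\mathcal O(N_0\log(n/N_0))$ statistical parity queries expose the protected attributes of all $n$ individuals in a test dataset, where $N_0$ is the size of the smaller group. Their theorem covers every strongly concentrated random query matrix, and their decoder is a linear program. The proof imports two results on the restricted isometry property. We give a short, self-contained proof with the same hypothesis, decoder, and order of queries. It consists of a union bound over the integer points of an $\ell_1$ ball and a one-line second-moment computation. No restricted isometry property, net, or uniform estimate over sparse vectors is needed. The argument also covers the clipped models used in their attack. Finally, we give a direct proof of the privacy guarantee for their defense, Attribute-Conceal.

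## 1 Introduction

Model developers who are barred from seeing protected attributes may still ask a compliance team how biased their models are. Hamman, Chen, and Dutta [1] observed that each answer is a linear measurement of the hidden attributes. When one group is small, the attack becomes a compressed sensing problem. Their main theorem [1, Theorem 2] says that $\mathcal O(N_0\log(n/N_0))$ answers then suffice to recover every attribute.

The work in that proof is done by two cited theorems. The first says that a concentrated random matrix has the restricted isometry property (RIP), meaning that it nearly preserves the length of every sparse vector [2]. The second says that RIP makes $\ell_1$ minimization exact [3]. This raises a question: *Can one go from concentration to exact recovery without first controlling all sparse vectors?*

We show that one can. Our contributions are the following.

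**1. Prove the reconstruction theorem from a finite set of vectors:** We test the query matrix only on integer vectors of $\ell_1$ norm $\mathcal O(N_0)$. A kernel vector that defeats the decoder would generate a random walk on these vectors whose length grows linearly, while the length of its image grows like a square root. The test rules this out (Theorem 1).

**2. Cover actual classifiers:** The same argument applies to coin-flip classifiers and to clipped random perturbations of a base model (Corollary 1).

**3. Give a direct privacy proof:** We also reprove the privacy theorem [1, Theorem 6], without case analysis or admissible noise distributions (Theorem 2). This part is independent of the first two.

**Related Works:** The route taken in [1] is the classical one. Baraniuk et al. [2] build a net on each sparse sphere, take a union bound, and extend the estimate from the nets to the spheres. Candès [3] then proves near-orthogonality for disjoint supports and splits a kernel vector into sorted blocks. A recent textbook account of recovery from RIP is [4, Section 15.3].

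The closest work to ours is by Lecué and Mendelson [5, Theorem B and Lemma 2.7], who build on Oliveira's transfer principle [6, Lemma 5.1]. They use Maurey's empirical method [7] to deduce exact recovery from bounded columns and a lower bound on *all* sparse vectors. They obtain that lower bound separately, from VC theory and empirical process estimates [5, Corollary 2.5].

Our second-moment computation is theirs, specialized to the kernel. The final step from kernel vectors to recovery is standard [5, Lemma 2.1], and our count of integer points is the usual one in Maurey's method. Random rounding to a lattice has also replaced ordinary nets elsewhere, notably in work of Klartag and Livshyts [8].

What we add is one observation: Maurey's sums take so few values that concentration can be applied to all of them directly. The uniform bound over sparse vectors, which both routes above must establish, can therefore be dropped. We have not found this shortcut in the literature.

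On the privacy side, smooth sensitivity and its use with Cauchy noise are due to Nissim, Raskhodnikova, and Smith [9]. Our density estimate is the Cauchy case of a bound of Bun and Steinke [10, Theorem 31], and we include its proof.

## 2 Problem Setup

### 2.1 Preliminaries

We follow the notation of [1]. A test dataset $\mathcal S$ has inputs $x_1,\dots,x_n$ and hidden attributes $A=(a_1,\dots,a_n)\in\{0,1\}^n$. The groups $\{j:a_j=0\}$ and $\{j:a_j=1\}$ have sizes $N_0,N_1\ge1$. Models $h_1,\dots,h_m$ define the $m\times n$ query matrix $H$ by $H_{ij}=h_i(x_j)$.

We write $e_j$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. Logarithms are natural.

**Definition 2.1 (Statistical Parity Gap).** The answer to the $i$-th query is
$$SP_i=\frac1{N_1}\sum_{j:a_j=1}H_{ij}-\frac1{N_0}\sum_{j:a_j=0}H_{ij}.$$
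The vector of all $m$ answers is denoted by $\overline{SP}$.

**Definition 2.2 (Strong Concentration).** A random real $m\times n$ matrix $H$ is *strongly concentrated* with constant $c>0$ if, for every fixed $x\neq0$,
$$\Pr\Big(\big|\|Hx\|_2-\|x\|_2\big|\ge\tfrac12\|x\|_2\Big)\le2e^{-cm}.$$

The hypothesis in [1] asks for such a bound at every relative error in $(0,1)$. We need only the error $1/2$. No independence among the entries is assumed.

### 2.2 Problem Statement

The developers know $H$ and $\overline{SP}$, and they want $A$. As in [1], they may also use the group sizes. These cost one extra query, since a model accepting a single individual has gap $1/N_1$ or $-1/N_0$.

Define
$$\bar s=\Big(\frac1{N_0}+\frac1{N_1}\Big)(\mathbf 1-A),\qquad \eta=\frac1{N_1}H\mathbf 1-\overline{SP}.$$
The developers can compute $\eta$, and Definition 2.1 gives $\eta=H\bar s$. The support of $\bar s$ is exactly the group $\{j:a_j=0\}$. Attribute-Reveal [1, Algorithm 2], with the sign of $\eta$ corrected, solves the linear program
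$$\min_x\|x\|_1\quad\text{subject to}\quad Hx=\eta.\tag{1}$$
Our task is to show that $\bar s$ is its only solution.

## 3 Attribute-Reveal: Integer Points Are Enough

### 3.1 Demonstrating the Idea

**Example 1 (Two Indistinguishable Individuals).** Suppose the first two columns of $H$ coincide, so that $e_1-e_2$ is in the kernel. Let $U$ be the sum of $t$ independent steps, each equal to $e_1$ or $-e_2$ with probability $1/2$. The steps never cancel, so $\|U\|_2\ge t/\sqrt2$. Their images are $\pm He_1$, so $HU$ has root-mean-square length only $\sqrt t\,\|He_1\|_2$. For large $t$, the matrix must therefore badly shrink some value of $U$.

Every kernel vector defines such a walk. Whatever the vector, the walk ends in the same finite set
$$L_t=\{u\in\mathbb Z^n:\|u\|_1\le t\}.$$

### 3.2 Reveal From Compressed Sensing

**Theorem 1 (Reveal From Compressed Sensing).** *Let $1\le k\le n/2$ be an integer, let $H$ be strongly concentrated with constant $c$, and suppose that*
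$$m\ge\frac{148}{c}\,k\log(n/k).$$
*With probability at least $1-2e^{-cm/2}$, every $k$-sparse $s\in\mathbb R^n$ is the unique solution of (1) with $\eta=Hs$. On this event, Attribute-Reveal recovers every attribute vector $A$ with $N_0\le k$.*

Taking $k=N_0$ gives [1, Theorem 2]. If the other group is the smaller one, exchange the labels and negate the answers. We first isolate the part of the proof that concerns a fixed matrix.

**Lemma 1.** *Let $\alpha,B>0$, and let $t>4kB/\alpha$ be an integer. Suppose that a matrix $H$ satisfies*
$$\|Hu\|_2^2\ge\alpha\|u\|_2^2\ \text{ for all }u\in L_t,\qquad\|He_j\|_2^2\le B\ \text{ for all }j.$$
*Then every $k$-sparse $s$ is the unique solution of (1) with $\eta=Hs$.*

*Proof.* Any other feasible point has the form $s+\lambda w$ with $\lambda>0$, $Hw=0$, and $\|w\|_1=1$. Let $\xi$ equal $\operatorname{sign}(w_j)e_j$ with probability $|w_j|$, and let $U$ be the sum of $t$ independent copies of $\xi$. Then $U\in L_t$ and $\mathbb EU=tw$. The $t$ summands of $HU$ are independent with mean $Hw=0$. Hence
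$$\alpha t^2\|w\|_2^2\le\alpha\,\mathbb E\|U\|_2^2\le\mathbb E\|HU\|_2^2=t\,\mathbb E\|H\xi\|_2^2\le tB.$$
Thus $\|w\|_2^2<1/(4k)$. If $T$ is the support of $s$, Cauchy–Schwarz gives $\sum_{j\in T}|w_j|<1/2$. Therefore
$$\|s+\lambda w\|_1\ge\|s\|_1-\lambda\sum_{j\in T}|w_j|+\lambda\sum_{j\notin T}|w_j|>\|s\|_1.\qquad\square$$

*Proof of Theorem 1.* Each point of $L_t$ is the sum of a multiset of $t$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$. For $t\ge9k$, it follows that
$$|L_t|\le\binom{2n+t}{t}\le\big(e(1+2n/t)\big)^t\le(n/k)^{2t}.\tag{2}$$
The last step uses $n/k\ge2$ and $e(\frac12+\frac29)<2$.

Take $t=37k$. By a union bound,
$$\tfrac12\|u\|_2\le\|Hu\|_2\le\tfrac32\|u\|_2\qquad\text{for all }u\in L_t,$$
except with probability at most $2(n/k)^{74k}e^{-cm}\le2e^{-cm/2}$. Since $L_t$ contains every $e_j$, Lemma 1 applies with $\alpha=1/4$ and $B=9/4$. $\square$

**Remark 1.** The familiar union bound over the $\binom n{N_0}$ candidates already shows that the answers determine $A$, but it leaves the developers with an exhaustive search. Theorem 1 retains what the RIP proof provides: decoding by the linear program (1), one matrix for all sparse vectors, and exponentially small failure probability.

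### 3.3 Extension to Binary and Clipped Models

Theorem 1, like its counterpart in [1], concerns real matrices. The definition of concentration in [1] includes the normalization $\mathbb E\|Hx\|_2^2=\|x\|_2^2$. For a nonnegative matrix, this forces distinct columns to have disjoint supports. The random models proposed in [1], whose predictions lie in $[0,1]$, therefore need a separate statement. Lemma 1 supplies one (see Appendix A for the proof).

**Corollary 1 (Reveal From Random Classifiers).** *Suppose that $H$ has independent entries and identically distributed rows. Suppose also that each entry lies in an interval of length $\ell>0$ and has variance at least $\rho\ell^2$, where $\rho>0$. If $1\le k\le n/2$ and*
$$p:=\lfloor m/2\rfloor\ge144\rho^{-3}k\log(n/k),$$
*then the conclusion of Theorem 1 holds with probability at least $1-e^{-\rho^2p/12}$. In particular, this covers:*

1. *fair coin-flip predictions, with $\rho=1/4$;*
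2. *any base model with values in $[0,1]$, perturbed by independent $\mathrm{Unif}(-b,b)$ noise with $0<b\le1$ and then clipped to $[0,1]$, with $\rho=1/128$.*

The second case is the choice of models in [1, Algorithm 2].

## 4 Attribute-Conceal: A Direct Privacy Proof

In this section, $n\ge4$ and the models are fixed, with values in $[0,1]$. As in [1], both groups are nonempty in every dataset, and two datasets are *neighbors* if they differ in one protected attribute. A mechanism is *$\epsilon$-differentially private* if passing to a neighbor changes the probability of each output event by a factor of at most $e^\epsilon$.

Put $\beta=\epsilon/(6m)$ and $\kappa=\max\{2,\min(N_0,N_1)\}$, and define
$$g(q)=\frac mq+\frac m{n+1-q}=\frac{m(n+1)}{q(n+1-q)},\qquad\Delta(\mathcal S)=\max\big\{g(\kappa),\,e^{-\beta(\kappa-2)}g(2)\big\}.$$
For $2\le N_0\le N_1$, this is the smooth sensitivity formula of [1, Theorem 6]. The product form shows that $g$ is log-convex and that it decreases on $(0,(n+1)/2]$.

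**Theorem 2 (Privacy of Attribute-Conceal).** *Let $Z$ have $m$ independent standard Cauchy entries. The mechanism $\overline{SP}(\mathcal S)+\frac{6\Delta(\mathcal S)}{\epsilon}Z$ is $(\epsilon/3)$-differentially private, and hence $\epsilon$-differentially private.*

*Proof.* Let $\mathcal S,\mathcal S'$ be neighbors. We compare the centers of the two output distributions, then their scales, and then their densities.

*Centers.* The two pairs of group sizes are $(q,n-q)$ and $(q-1,n+1-q)$. Exchanging the groups if necessary, assume $2\le q\le(n+1)/2$. Then $\kappa\le q$ for both datasets. Appending a number in $[0,1]$ to $r-1$ such numbers moves their mean by at most $1/r$. Applying this to each group and each model gives
$$\|\overline{SP}(\mathcal S)-\overline{SP}(\mathcal S')\|_1\le g(q)\le g(\kappa)\le\Delta(\mathcal S).\tag{3}$$

*Scales.* With $r$ ranging over integers,
$$\Delta(\mathcal S)=\max_{2\le r\le n/2}e^{-\beta|\kappa-r|}g(r).\tag{4}$$
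Indeed, the terms with $r\ge\kappa$ are at most $g(\kappa)$. On $[2,\kappa]$ the expression is log-convex, so it is largest at an endpoint. Since $\kappa$ changes by at most one between neighbors, (4) gives $|\log\Delta(\mathcal S)-\log\Delta(\mathcal S')|\le\beta$.

*Densities.* The Cauchy density $f(y)=\sigma/\big(\pi(\sigma^2+(y-\mu)^2)\big)$ satisfies
$$\Big|\frac{\partial\log f}{\partial\mu}\Big|=\frac{2|y-\mu|}{\sigma^2+(y-\mu)^2}\le\frac1\sigma,\qquad\Big|\frac{\partial\log f}{\partial\log\sigma}\Big|=\frac{|(y-\mu)^2-\sigma^2|}{(y-\mu)^2+\sigma^2}\le1.$$
First move the $m$ centers at the fixed scale $\sigma=6\Delta(\mathcal S)/\epsilon$, and then change the scale. At every output, the logarithm of the joint density changes by at most
$$\frac{\Delta(\mathcal S)}{\sigma}+m\beta=\frac\epsilon6+\frac\epsilon6.$$
Integrating the resulting density bound over an event completes the proof. $\square$

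**Remark 2.** Models that accept only the individual whose attribute changes attain the first inequality in (3). Thus $g(\kappa)$ is the local sensitivity in the worst case over models. When both groups have at least two members, the nearest dataset with parameter $r$ in place of $\kappa$ is at distance $|\kappa-r|$. So (4) also identifies $\Delta$ as the corresponding smooth sensitivity, which is the quantity computed in [1].

**Remark 3.** The proof in [1] implicitly takes $N_0\ge2$, and our definition of $\kappa$ handles the remaining case. Substituting $N_0=1$ into the original formula would give $\Delta>m$, against $\Delta\le5m/6$ at $N_0=2$. For constant models, the two densities at zero would then differ by a factor above $(6/5)^m$, violating privacy for small $\epsilon$.

## 5 Conclusion and Future Work

The reconstruction theorem of [1] follows from counting integer points and computing one second moment. The same two steps handle the classifiers used in the attack. We have not optimized the constants, and they are far larger than the experiments in [1] suggest is necessary. It would be interesting to know whether an equally short argument can predict the observed number of queries.

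## References

[1] F. Hamman, J. Chen, and S. Dutta. Can querying for bias leak protected attributes? Achieving privacy with smooth sensitivity. *FAccT*, 2023. arXiv:2211.02139.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28, 2008.

[3] E. J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique* 346, 2008.

[4] A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[5] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society* 19, 2017. Numbering follows arXiv:1401.2188.

[6] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

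[7] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[8] B. Klartag and G. V. Livshyts. The lower bound for Koldobsky's slicing inequality via random rounding. *Geometric Aspects of Functional Analysis*, Springer, 2020.

[9] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

[10] M. Bun and T. Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. *NeurIPS*, 2019. Numbering follows arXiv:1906.02830.

## A Appendix to Section 3.3

### A.1 Proof of Corollary 1

Define a $p\times n$ matrix by $G_{ij}=(H_{2i,j}-H_{2i-1,j})/\ell$. Since $Hx=Hs$ implies $Gx=Gs$, it is enough to prove unique recovery for $G$. The entries of $G$ are independent, have mean zero, lie in $[-1,1]$, and have variance at least $2\rho$. In particular, $\|Ge_j\|_2^2\le p$.

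Fix a unit vector $u$ and put $Y_i=(Gu)_i^2$. Then $\mathbb EY_i\ge2\rho$, and expanding the fourth power gives
$$\mathbb EY_i^2\le\sum_ju_j^4+3\sum_{j\ne l}u_j^2u_l^2\le3.$$
Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain $\mathbb Ee^{-\rho Y_i/3}\le1-\rho^2/2\le e^{-\rho^2/2}$. By independence and Markov's inequality,
$$\Pr\big(\|Gu\|_2^2\le\rho p\big)\le e^{\rho^2p/3}e^{-\rho^2p/2}=e^{-\rho^2p/6}.$$

Take $t=\lceil5k/\rho\rceil$. A variable in an interval of length $\ell$ has variance at most $\ell^2/4$, so $\rho\le1/4$ and $9k\le t\le6k/\rho$. By (2) and a union bound, the hypotheses of Lemma 1 hold for $G$ with $\alpha=\rho p$ and $B=p$, except with probability at most
$$(n/k)^{12k/\rho}e^{-\rho^2p/6}\le e^{-\rho^2p/12}.$$

It remains to check the two examples. A fair coin has $\ell=1$ and variance $1/4$. A clipped prediction $X$ lies in an interval of length $\ell=2b$. By symmetry, assume that its base value $\theta$ is at most $1/2$. Then $\Pr(X\le\theta)\ge1/2$ and $\Pr(X\ge\theta+b/2)\ge1/4$. For an independent copy $X'$,
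$$\operatorname{Var}X=\tfrac12\,\mathbb E(X-X')^2\ge\tfrac12\cdot\tfrac14\cdot(b/2)^2=\ell^2/128.\qquad\square$$
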